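\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Multiplier-free augmented Lagrangian methods and the exact complexity
of linearly constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiplier-free augmented Lagrangian methods}
\institute{}
\maketitle

\begin{abstract}
We consider the minimization of a convex function with $L_f$-Lipschitz gradient
over a convex set of diameter $D$, subject to $Gu+g=0$. The objective may exceed
its optimal value by $\epsilon_f$ and the equations may be violated by
$\epsilon_c$. Earlier accelerated bounds for this task are multiplied either by a
power of the norm of a Lagrange multiplier or by a logarithm. We show that neither
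factor is needed. The worst-case number of gradient evaluations and matrix-vector
products is $\Theta(1+D\sqrt{L_f/\epsilon_f}+D\norm{G}/\epsilon_c)$, whatever the
size of the multiplier and even if none exists. When projections onto the set are
also counted, the multiplier enters only through an additive term. We give an
inexact augmented Lagrangian method for which this term is the square of a double
logarithm, and we prove that a double logarithm is unavoidable.
\end{abstract}

\section{Introduction}
Augmented Lagrangian (AL) methods \cite{Roc} replace a linearly constrained convex
program by a sequence of smooth subproblems over a simple set. These subproblems
are solved approximately, so the relevant cost is the total number of inner steps
\cite{LanMon,Xu,BurLia,SujGha}. Patrascu, Necoara and Tran-Dinh \cite{PatNec}
studied this cost for the criterion
$f(u)-f^*\le\epsilon$, $\norm{Gu+g}\le\epsilon$. Their adaptive method needs
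\begin{equation}\label{old}
\cO\left(D\sqrt{\frac{L_f}{\epsilon}}\,\log\frac{\norm{x^*}^2}{\epsilon}
+\frac{D\norm{G}\,\norm{x^*}}{\epsilon}\right)
\end{equation}
projections, where $x^*$ is an optimal multiplier. Their analysis identifies this
unknown quantity as the one that determines the best penalty parameter.

The multiplier is large on nearly degenerate problems and may fail to exist.
Level-set methods \cite{LemNem,Nes,AraBur,ZhaChe,DenLan} avoid the factor
$\norm{x^*}$, but they solve a sequence of feasibility problems and pay a
logarithmic factor instead. The natural target is the cost of minimizing $f$
without the equations plus the cost of solving the equations without $f$, that is,
\begin{equation}\label{T}
T_f=D\sqrt{L_f/\epsilon_f}\qquad\text{and}\qquad T_G=D\norm{G}/\epsilon_c .
\end{equation}
We show that this target is attained, and we locate the one place where the
multiplier still matters.

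\vspace{1ex}
\noindent\textbf{Our contributions.}
\begin{itemize}
\item[$(a)$] If the simple set is known explicitly, the worst-case number of
gradient evaluations and products with $G,G^T$ is $\Theta(1+T_f+T_G)$, with
absolute constants (Theorem~\ref{th_main}). The key result is that
$\cO(1+T_G)$ products suffice for \emph{every} explicitly given quasi-convex
objective and every $\epsilon_f>0$ (Theorem~\ref{th_chain} and
Corollary~\ref{cor_quasi}). In this sense, optimizing over the solutions of a
linear system is no harder than finding one of them.
\item[$(b)$] If the set is available only through projections, we give an inexact
AL method that uses $\cO(T_f+T_G+(\ln\ln K)^2)$ of them (Theorem~\ref{th_lial}).
Here $K$ is a large enough bound on the scaled multiplier, or on the scaled range of
$f$; the latter is computable from one gradient. Up to similar additive terms, the
same run uses $\cO(T_f)$ gradients and $\cO(T_G)$ products.
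\item[$(c)$] Every deterministic method needs $(1-o(1))\log_2\log_2K$ projections,
already for a linear objective, one equation and three variables
(Theorem~\ref{th_lower}). Thus no bound on projections can be free of the
multiplier, although the bound in $(a)$ is.
\end{itemize}

\noindent\textbf{Paper organization.}
Section 2 contains the oracle models and two auxiliary results. Section 3 presents
the AL method. Section 4 removes the multiplier from the number of gradients and
products, and Section 5 shows that this is impossible for projections. Section 6
relates the results and the techniques to earlier work.

\vspace{1ex}
\noindent\textbf{Notations.}
Vector norms are Euclidean and matrix norms are spectral. We write $P_U$ for the
projection onto $U$ and $\Pi$ for the projection onto the unit ball. A function is
$L$-smooth if its gradient is $L$-Lipschitz. All constants hidden in $\cO$,
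$\Omega$ and $\Theta$ are absolute.

\section{Problem formulation and preliminaries}
Given $G\in\rset^{m\times n}$ and $g\in\rset^m$, we study
\begin{equation}\label{problem}
f^*=\min\{f(u):\ u\in U,\ Gu+g=0\}.
\end{equation}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(i)$] The set $U\subset\rset^n$ is convex and compact, its diameter is at
most $D$, and a point $u^0\in U$ is given.
\item[$(ii)$] The function $f:\rset^n\to\rset$ is convex and $L_f$-smooth.
\item[$(iii)$] Problem \eqref{problem} is feasible. We fix a solution $u^*$.
\end{enumerate}
\end{assumption}
We do not assume that a Lagrange multiplier exists. We use the optimality
criterion of \cite{PatNec}, with two separate tolerances.

\begin{definition}\label{def}
A point $u\in U$ is \emph{$(\epsilon_f,\epsilon_c)$-optimal} if
$f(u)-f^*\le\epsilon_f$ and $\norm{Gu+g}\le\epsilon_c$.
\end{definition}

Methods are deterministic, work in real arithmetic and know $g$, $D$, $L_f$ and
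$\norm{G}$ (upper bounds suffice for the last three). A \emph{first-order call}
returns $f(u)$ and $\nabla f(u)$. A \emph{product} is a multiplication by $G$ or
$G^T$. In the \emph{standard model}, $U$ is known and only these two operations
are counted. In the \emph{projection model}, $U$ is accessed through $P_U$ and
projections are counted as well.

We use two classical lower bounds. In sufficiently high dimension, with $U$ a
ball, every method needs $\Omega(T_f)$ first-order calls on some instance with
$G=0$, $g=0$ \cite{NemYud}. It also needs $\Omega(T_G)$ products on some instance
with $f=0$ \cite{Nem}. Both statements apply once $T_f$, respectively $T_G$,
exceeds an absolute constant, and $x^*=0$ in both.

\vspace{1ex}
\noindent\textbf{Scaling.}
In Sections 2--4 we translate and rescale the variable so that $u^0=0$ and $U$
lies in the unit ball. In the new variable we put
\[
F(u)=\frac{f(u)-f^*}{\epsilon_f},\qquad r(u)=\frac{4(Gu+g)}{\epsilon_c}=Au+b .
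\]
Then $F$ is $T_f^2$-smooth, $\norm{A}\le4T_G$, and we seek $u\in U$ with
$F(u)\le1$ and $\norm{r(u)}\le4$. Our methods use only gradients of $F$ and
differences of its values, so they do not need $f^*$.

Consider the ladder of exact penalty functions
\[
\Phi_j(u)=\theta_jF(u)+\norm{r(u)},\qquad\theta_j=4^{-j},\qquad j=0,\dots,J.
\]
We call $j$ a \emph{rung}. Since $\Phi_j(u^*)=0$, asking for $\Phi_j(w)\le1$ is a
weak requirement, and it does not become harder as $j$ grows. It is enough to
meet it on all rungs.

\begin{lemma}\label{lem_ladder}
Let $w_0,\dots,w_J\in U$ satisfy $\Phi_j(w_j)\le1$ for all $j$, and let
$\norm{r(w_J)}\le4$. Then an $(\epsilon_f,\epsilon_c)$-optimal point can be
computed from these points and their residuals.
\end{lemma}
\begin{proof}
Let $R_j=\norm{r(w_j)}$ and take the first $j$ with $R_j\le4$. If $j=0$, return
$w_0$. Otherwise,
\[
\theta_{j-1}F(w_{j-1})\le4-R_{j-1},\qquad
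\theta_{j-1}F(w_j)\le4(1-R_j)\le4-R_j .
\]
Choose $\lambda\in[0,1]$ with $\lambda R_{j-1}+(1-\lambda)R_j=4$. By convexity,
$w=\lambda w_{j-1}+(1-\lambda)w_j$ satisfies $F(w)\le0$ and $\norm{r(w)}\le4$. \qed
\end{proof}

Our inner solver is a fast gradient method that refreshes each summand of the
objective at its own rate. It is a form of gradient sliding \cite{LanOuy,ZhaJai}.

\begin{lemma}\label{lem_inner}
Let $\varphi=\sum_i\varphi_i$, where each $\varphi_i$ is convex and $L_i$-smooth on
$\rset^n$. Let $\omega_i>0$, $\sum_i\omega_i=1$, and
$N_i=\max\{1,\lceil2\sqrt{L_i/\omega_i}\,\rceil\}$. From any $\bar z\in\rset^n$,
using $N=\max_iN_i$ projections and at most $2N_i$ gradients of each $\varphi_i$,
one can compute $y,z\in U$ such that
\begin{equation}\label{inner}
\varphi(y)-\varphi(u)\le\tfrac12\norm{\bar z-u}^2-\tfrac12\norm{z-u}^2
\qquad\forall u\in U.
\end{equation}
\end{lemma}
\begin{proof}
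Put $a_k=\frac{2k}{N(N+1)}$ and $S_k=a_1+\dots+a_k$. Then $S_N=1$ and
$a_k^2/S_k\le4/N^2$. We generate $z^1,\dots,z^N\in U$ and their averages
$y^k=S_k^{-1}\sum_{l\le k}a_lz^l$. For each $i$, divide $1,\dots,N$ into
consecutive blocks of length $n_i=\lfloor N/N_i\rfloor$, the last one possibly
shorter. There are at most $2N_i$ blocks.

Summand $i$ has a center $c_i$, initially $\bar z$. At the start of its block
$(p,q]$ we set $\sigma_i=S_q-S_p$ and evaluate $\nabla\varphi_i$ at
$v_i=(S_py^p+\sigma_ic_i)/S_q$, where $S_0=0$. At the end of the block, $c_i$ is
replaced by $c_i'=\sigma_i^{-1}\sum_{p<k\le q}a_kz^k$. Step $k$ is the single
projection
\[
z^k=\arg\min_{u\in U}\sum_i\Big(\ip{\nabla\varphi_i(v_i)}{u}
+\frac{\omega_i}{2\sigma_i}\norm{u-c_i}^2\Big).
\]
Its optimality condition gives, for $u\in U$,
\begin{equation}\label{three}
\sum_i\ip{\nabla\varphi_i(v_i)}{z^k-u}\le\sum_i\frac{\omega_i}{2\sigma_i}
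\big(\norm{u-c_i}^2-\norm{u-z^k}^2-\norm{z^k-c_i}^2\big).
\end{equation}
On a block we have $y^q-v_i=\sigma_i(c_i'-c_i)/S_q$ and
$L_i\sigma_i^2/S_q\le4L_in_i^2/N^2\le\omega_i$. Smoothness and convexity therefore
give
\[
S_q\varphi_i(y^q)\le S_p\varphi_i(y^p)+\sigma_i\varphi_i(u)
+\sigma_i\ip{\nabla\varphi_i(v_i)}{c_i'-u}+\frac{\omega_i}{2}\norm{c_i'-c_i}^2 .
\]
Sum this over all blocks and all $i$. Bound the inner products by the sum of
\eqref{three} with weights $a_k$, and apply Jensen's inequality within each block.
Each block then contributes at most
$\frac{\omega_i}{2}(\norm{u-c_i}^2-\norm{u-c_i'}^2)$, and these terms telescope.
We obtain \eqref{inner} with $y=y^N$ and $z=\sum_i\omega_ic_i$, where $c_i$ are the
final centers. \qed
\end{proof}

\section{Inexact augmented Lagrangian method on a ladder of penalties}
Solving the rungs one by one would multiply the cost by a function of $J$. We let
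them share their work instead. Each rung keeps a candidate $w_j\in U$ with a weight
$B_j$, a primal center $z_j$, a multiplier estimate $x_j$ and a record $\Gamma_j$ of
its progress. An outer iteration solves one AL subproblem, formed from averages
that favor the rungs with the least progress. Rungs with a small penalty mainly use
its primal displacement. Rungs with a large penalty mainly use its multiplier
update.

Let $s\ge1$ be the smallest integer with $M:=2^s\ge\ln^2(J+1)$, and put $h=1/M$.
The curvature of $F$ matters most on the first rungs. For these we use the
contracted functions \cite{DoiNes}
\[
F_j(u)=F(w_j)+\frac{F(w_j+\lambda_j(u-w_j))-F(w_j)}{\lambda_j},
\qquad\lambda_j=2^jh,\quad j<s.
\]
For $j\ge s$ we put $F_j=F$ and $\lambda_j=1$. Each $F_j$ is convex and
$\lambda_jT_f^2$-smooth. By monotonicity of difference quotients, $F_j\le F$ and
\begin{equation}\label{contract}
F((1-\lambda)w_j+\lambda y)\le(1-\lambda)F(w_j)+\lambda F_j(y)
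\qquad\text{for }0\le\lambda\le\lambda_j .
\end{equation}
The Ladder Inexact Augmented Lagrangian (LIAL) method is the following.

\begin{center}
\framebox{\parbox{11.3cm}{
\noindent\textbf{LIAL($J$) Algorithm}
\begin{itemize}
\item[]\textbf{Initialization:} Set $\gamma=\sqrt M/3$ and $z_j=0$, $x_j=0$,
$\Gamma_j=0$ for all $j$. For $j\ge s$ set $B_j=0$, $w_j=0$. For $j<s$ set
$B_j=2^{-j}$, and let $w_j$ be the point $y$ given by Lemma~\ref{lem_inner} for
$B_j\theta_jF+\frac12B_j^2\norm{r}^2$, started at $0$.
\item[]\textbf{Iterations:} Call $j$ \emph{active} if $\Gamma_j\le2$. While an
active rung exists, do the following for the active rungs:
\begin{enumerate}
\item Set $\pi_j\propto\exp(-\gamma\Gamma_j)$ with $\sum\pi_j=1$. Find the
$\bar\theta>0$ for which $\alpha_j=\theta_j/(\theta_j+\bar\theta)$ satisfies
$\sum\pi_j\alpha_j=\frac12$. Put $\beta_j=1-\alpha_j$.
\item Set $\bar z=2\sum\pi_j\alpha_jz_j$, $\bar x=2\sum\pi_j\beta_jx_j$ and
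$\bar F=2\sum\pi_j\alpha_jF_j$.
\item Apply Lemma~\ref{lem_inner}, started at $\bar z$, to
\[\varphi(u)=h\big(\bar\theta\bar F(u)+\ip{\bar x}{r(u)}
+\tfrac h2\norm{r(u)}^2\big).\]
From its output set $d=\bar z-z$, $e=hr(y)$, $E=\norm d^2+\norm e^2$.
\item Compute $\Delta_j$ by \eqref{gain}. If $\Delta_j>0$, update
\[\begin{array}{ll}
w_j\leftarrow\dfrac{B_jw_j+\frac12\beta_jhy}{B_j+\frac12\beta_jh},&
B_j\leftarrow B_j+\frac12\beta_jh,\\[2ex]
z_j\leftarrow\Pi(z_j-\frac12\alpha_jd),&
x_j\leftarrow\Pi(x_j+\frac12\beta_je),
\end{array}\]
and $\Gamma_j\leftarrow\Gamma_j+\Delta_j$.
\end{enumerate}
\item[]\textbf{Return} $w_0,\dots,w_J$.
\end{itemize}}}
\end{center}

The progress of rung $j$ is the computable number
\begin{align}
\Delta_j={}&\frac{\alpha_j}{2}\Big[h\bar\theta\big(\bar F(y)-F_j(y)\big)
+\ip{d}{z_j-\bar z}+\ip{\bar x}{e}+\frac E2\Big]\nonumber\\
&+\frac{\beta_j}{2}\big[h-\ip{x_j}{e}\big]
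-\frac{\alpha_j^2\norm d^2+\beta_j^2\norm e^2}{8}.\label{gain}
\end{align}
The residuals $r(w_j)$ are updated by the same averaging as $w_j$, so they require
no extra products. The next inequality plays the role of the excessive gap
condition in \cite{PatNec}.

\begin{lemma}\label{lem_inv}
Throughout the LIAL Algorithm, for all $j$ and all $\norm x\le1$,
\begin{equation}\label{inv}
B_j\big(\theta_jF(w_j)+\ip{x}{r(w_j)}-1\big)+\tfrac12\norm{z_j-u^*}^2
+\tfrac12\norm{x_j-x}^2\le2-\Gamma_j .
\end{equation}
In particular, $\Phi_j(w_j)<1$ as soon as $\Gamma_j>2$.
\end{lemma}
\begin{proof}
For $j<s$, inequality \eqref{inner} at $u^*$ gives initially
$B_j\theta_jF(w_j)+\frac12B_j^2\norm{r(w_j)}^2\le\frac12$. Since
$t\le(t^2+1)/2$, we get $B_j\Phi_j(w_j)\le1$. For $j\ge s$ we have $B_j=0$. Hence
\eqref{inv} holds at the start.

In step 3 we have $\varphi(u^*)\le0$, because $\bar F\le F$. So \eqref{inner} yields
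\begin{equation}\label{cut}
h\bar\theta\bar F(y)+\ip{\bar x}{e}+\tfrac12E\le\ip{d}{\bar z-u^*}.
\end{equation}
Consider an update of rung $j$. The weight of $y$ in the new $w_j$ is at most
$\lambda_j$, since $B_j\ge2^{-j}$ for $j<s$. We use \eqref{contract}, the identity
$\beta_j\theta_j=\alpha_j\bar\theta$, and the fact that $\Pi$ does not increase
distances to $u^*$ and $x$. The left side of \eqref{inv} increases by at most
\[
\frac{\alpha_j}{2}\big[h\bar\theta F_j(y)-\ip{d}{z_j-u^*}\big]
+\frac{\beta_j}{2}\big[\ip{x_j}{e}-h\big]
+\frac{\alpha_j^2\norm d^2+\beta_j^2\norm e^2}{8}.
\]
By \eqref{cut}, this is at most $-\Delta_j$. The last claim follows by maximizing
$\ip{x}{r(w_j)}$ over the unit ball. \qed
\end{proof}

\begin{lemma}\label{lem_outer}
The LIAL Algorithm stops after at most $43M$ outer iterations.
\end{lemma}
\begin{proof}
Average \eqref{gain} with the weights $\pi_j$. By step 2, the terms involving
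$F_j$, $z_j$ and $x_j$ cancel against those involving $\bar F$, $\bar z$ and
$\bar x$. Also $\sum\pi_j\alpha_j^2\le\frac12$ and $\sum\pi_j\beta_j^2\le\frac12$.
Therefore
\[
\sum\pi_j\Delta_j\ge\bar\Delta:=\frac h4+\frac E{16}\ge\frac{\sqrt{hE}}4 .
\]
For $j\ge s$ we have $\bar F\le F_j$. All $z_j$ and $x_j$ lie in the unit ball, so
\[
\Delta_j\le\tfrac12\big(3\sqrt E+\tfrac12E+h\big)\le10\bar\Delta/\sqrt h
\qquad(j\ge s).
\]
Call an iteration \emph{regular} if $\Delta_j\le3\sqrt h=1/\gamma$ for all active
$j<s$. In a regular iteration, the numbers
$\delta_j=\frac{h}{4\bar\Delta}\max\{\Delta_j,0\}$ satisfy
\[
0\le\delta_j\le\min\{\max\{\Delta_j,0\},1/\gamma\},\qquad\sum\pi_j\delta_j\ge h/4 .
\]
Let $W$ be the sum of $\exp(-\gamma\Gamma_j)$ over the active rungs. It never
increases. Since $\exp(-t)\le1-t/2$ on $[0,1]$, a regular iteration multiplies it
by at most $1-\gamma h/8$. Initially $W=J+1$, and $W\ge\exp(-2\gamma)$ while a rung
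is active. The number of regular iterations is thus at most
\[
1+\frac{8(\ln(J+1)+2\gamma)}{\gamma h}=1+24\sqrt M\ln(J+1)+16M\le41M .
\]
In any other iteration, some active rung $j<s$ gains more than $1/\gamma$. This
happens at most $s(1+2\gamma)\le2M$ times. \qed
\end{proof}

\begin{lemma}\label{lem_cost}
The LIAL Algorithm returns points with $\Phi_j(w_j)\le1$ for $j=0,\dots,J$. It uses
$\cO(T_f+M\ln M)$ first-order calls, $\cO(T_G+M)$ products and $\cO(T_f+T_G+M)$
projections.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem_inv}. In step 3, the part of $\varphi$ that
involves $r$ is $16h^2T_G^2$-smooth, and we give it the weight $\omega=1/2$. The
remaining part is
\[
h\bar\theta\bar F=h\sum(2\pi_j\beta_j)\theta_jF_j,\qquad\sum2\pi_j\beta_j=1 .
\]
Treat each term $j<s$ as summand number $j$, and all terms $j\ge s$ together as
summand number $s$. The gradient of any one summand costs one first-order call.
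Summand $i$ is $h^22^{-i}T_f^2$-smooth, because $h\theta_i\lambda_i=h^22^{-i}$ for
$i\le s$. Give these summands weights proportional to $2^{-i/2}$ with sum $1/2$.
Then $N_i=\cO(1+2^{-i/4}hT_f)$.

Including the values needed in \eqref{gain}, an outer iteration costs
$\cO(s+hT_f)$ first-order calls, $\cO(1+hT_G)$ products and $\cO(1+hT_f+hT_G)$
projections. We multiply these by $43M$. For the initialization of rung $j<s$ we
use two summands with equal weights. This costs $\cO(1+2^{-j}T_f)$ first-order
calls, $\cO(1+2^{-j}T_G)$ products, and at most the sum of these many projections.
Summing over $j<s$ stays within the stated bounds. \qed
\end{proof}

It remains to choose $J$. Let $K\ge1$ be any number such that
\begin{equation}\label{K}
F(u)\ge-K(1+\norm{r(u)})\qquad\forall u\in U .
\end{equation}
If a multiplier $x^*$ exists, then $f(u)\ge f^*-\norm{x^*}\norm{Gu+g}$ on $U$. So
any $K\ge\max\{1,\norm{x^*}\epsilon_c/\epsilon_f\}$ is valid. In all cases we may
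take, in the original variables,
\[
K=1+\big(D\norm{\nabla f(u^0)}+\tfrac12L_fD^2\big)/\epsilon_f ,
\]
because this exceeds $(f^*-\min_Uf)/\epsilon_f$. The second choice needs no dual
information.

\begin{theorem}\label{th_lial}
Let $K\ge1$ satisfy \eqref{K}, and put $\Lambda=\ln\ln(K+15)$ and
$J=\lceil\log_4(2K)\rceil$. The LIAL Algorithm, followed by
Lemma~\ref{lem_ladder}, computes an $(\epsilon_f,\epsilon_c)$-optimal point using
\[
\cO(T_f+T_G+\Lambda^2)\ \text{projections},\qquad
\cO(T_G+\Lambda^2)\ \text{products},
\]
and $\cO(T_f+\Lambda^2\ln(2\Lambda))$ first-order calls.
\end{theorem}
\begin{proof}
We have $M=\cO(\Lambda^2)$ and $\theta_JK\le\frac12$. From $\Phi_J(w_J)\le1$ and
\eqref{K} we get $\norm{r(w_J)}\le3$. Now apply Lemmas~\ref{lem_cost} and
\ref{lem_ladder}. \qed
\end{proof}

\begin{remark}
The number of projections is $\cO(1+T_f+T_G)$ for all
$K\le\exp(\exp(\sqrt{T_f+T_G}))$. The stopping test is computable. Besides the
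inner solver, each of the $\cO(\Lambda^2)$ outer iterations solves one monotone
scalar equation and performs $\cO(J)$ vector operations.
\end{remark}

\section{Complete removal of the multiplier}
The additive term in Theorem~\ref{th_lial} comes from the number of rungs. In the
standard model we can replace this count by a geometric quantity that does not
depend on how many alternatives there are.

Let $U_1\subseteq\dots\subseteq U_Q$ be known nonempty closed convex subsets of
the unit ball. We call their indices \emph{levels}. Let $r(u)=Au+b$ be an affine
map with $\norm A\le T$, where $T\ge1$, that vanishes somewhere on $U_Q$. Let $j^*$
be the first level such that $r$ vanishes somewhere on $U_{j^*}$.

\begin{theorem}\label{th_chain}
One can find $w\in U_{j^*}$ with $\norm{r(w)}\le1$ using $\cO(T)$ products with
$A$ and $A^T$. The bound does not depend on $Q$ or on the sets.
\end{theorem}

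We first describe the method and then prove the theorem through two lemmas.

\vspace{1ex}
\noindent\textbf{Stored information.}
The method stores half-spaces and points, each tagged with a level. A half-space
with tag $k$ contains all zeros of $r$ in $U_k$. A point $y$ with tag $k$ belongs
to $U_k$, and $r(y)$ is known. Let $Z_j$ be the intersection of the half-spaces
with tags at least $j$, and let
\[
X_j=\{x:\ \ip{x}{r(y)}\ge1\text{ for all stored points $y$ with tags at most }j\}.
\]
Level $j$ is \emph{live} if both $Z_j$ and $X_j$ meet the unit ball. The sets $Z_j$
increase with $j$ and the sets $X_j$ decrease, so the live levels are consecutive.

The set $Z_{j^*}$ always meets the unit ball. Hence, when no level is live, the
first $j$ for which $X_j$ misses the unit ball satisfies $j\le j^*$. By the minimax
theorem, some convex combination $w$ of the points with tags at most $j$ has
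$\norm{r(w)}<1$. This is the required point. It suffices therefore to leave no
level live.

For a live level, let $z_j$ and $x_j$ be the points of least norm in $Z_j$ and
$X_j$. Define its \emph{height} and its \emph{position} by
\[
H_j=T(\norm{x_j}^2+\norm{z_j}^2)\in[0,2T],\qquad
t_j=T(\norm{x_j}^2-\norm{z_j}^2)\in[-T,T].
\]
If $C'\subseteq C$ are closed convex sets with least-norm points $c'$ and $c$, then
$\norm{c'}^2\ge\norm c^2+\norm{c'-c}^2$. It follows that $t_j$ is nondecreasing in
$j$ and that
\begin{equation}\label{holder}
T\norm{z_i-z_j}^2\le|t_i-t_j|,\qquad T\norm{x_i-x_j}^2\le|t_i-t_j| .
\end{equation}
When more information is stored, neither $\norm{z_j}$ nor $\norm{x_j}$ decreases.
So the height of a level grows by at least the change of its position.

\vspace{1ex}
\noindent\textbf{The elementary step.}
Given $\bar z,\bar x$ in the unit balls and a level $k$, put
\[
e_0=\frac{r(\bar z)}T,\quad\xi=\bar x+e_0,\quad
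y_k=P_{U_k}\Big(\bar z-\frac{A^T\xi}T\Big),\quad d=\bar z-y_k,\quad
e=\frac{r(y_k)}T .
\]
With $\nu=\max\{\norm d+\norm{e_0},T^{-1/2}\}$, define the affine functions
\[
\mathcal D_k(u)=\frac{\sqrt T}{\nu}\big(\ip{d}{u-y_k}+\ip{\xi}{e}\big),\qquad
\mathcal P_k(x)=\frac{\sqrt T}{\nu}\Big(\frac1T-\ip xe\Big).
\]
The optimality condition for $y_k$ shows that $\{\mathcal D_k\le0\}$ is a valid
half-space with tag $k$. Storing $y_k$ with tag $k$ adds the constraint
$\mathcal P_k\le0$. Since $e=e_0-Ad/T$, we have $\norm e\le\nu$, so both functions
are $\sqrt T$-Lipschitz. Moreover,
\[
\frac1T+\norm d^2+\ip{e_0}{e}\ge\frac1T+\frac{(\norm d+\norm{e_0})^2}4
\ge\frac{\nu}{\sqrt T},
\]
which gives
\begin{equation}\label{dichotomy}
\mathcal D_k(\bar z)+\mathcal P_k(\bar x)\ge1 .
\end{equation}
We also have $\norm{e_0}\le2$, so both functions are at most $5\sqrt T$ on the
unit balls.

Suppose that the half-space is stored, $j\le k$ and $\mathcal D_k(z_j)\ge v>0$.
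Then $z_j$ moves by at least $v/\sqrt T$, so $H_j$ grows by at least $v^2$ or level
$j$ ceases to be live. The same holds if $y_k$ is stored, $j\ge k$ and
$\mathcal P_k(x_j)\ge v$. In either case we say that $j$ \emph{gains} $v^2$. By
\eqref{holder}, the values $\mathcal D_k(z_j)$, and likewise $\mathcal P_k(x_j)$,
differ between levels $i$ and $j$ by at most $|t_i-t_j|^{1/2}$.

Finally, the two products $A\bar z$ and $A^T\xi$ determine $\mathcal D_k$ for
\emph{all} $k$, because $T\ip\xi e=\ip{A^T\xi}{y_k}+\ip\xi b$. Storing one point
costs a third product.

\vspace{1ex}
\noindent\textbf{The potential.}
For the integers $\ell\ge0$ with $2^\ell\le20\sqrt T$, put
\[
\tau_\ell=2^{5\ell/4-14},\quad\sigma_\ell=2^{3\ell/2-9},\quad
m_\ell=2^{-5\ell/4-5},\quad\omega_\ell=2^{2\ell-6},
\]
and let $\phi_\ell(t)=\exp(-|t|/\sigma_\ell)/(2\sigma_\ell)$. For a probability
vector $\mu$ on the live levels, let
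$\varrho_\ell=\sum_j\mu_j\phi_\ell(\cdot-t_j)$. Define
\begin{equation}\label{potential}
\Psi=\min_\mu\Big\{\sum_j\mu_jH_j
+\sum_\ell\tau_\ell\int_\rset\varrho_\ell\ln\varrho_\ell\Big\}.
\end{equation}
This is a soft minimum of the heights. Levels with nearly equal positions count as
one, however many they are.

\begin{center}
\framebox{\parbox{11.3cm}{
\noindent\textbf{Level Cuts (LC) Algorithm}
\begin{itemize}
\item[]\textbf{Initialization:} Nothing is stored, and all levels are live.
\item[]\textbf{Iterations:} While a live level exists:
\begin{enumerate}
\item Find a minimizer $\mu$ in \eqref{potential}. Split it, in the order of the
levels, into consecutive parts $\mu^1,\dots,\mu^5$ of mass $1/5$, dividing the mass
of a level if necessary. Let $t^-$ and $t^+$ be the smallest and the largest
position in the support of $\mu^3$.
\item If $t^+-t^-\le1/32$, take $i$ in the support of $\mu^3$ and set
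$(\bar z,\bar x)=(z_i,x_i)$. Find the largest live $k$ with
$\mathcal D_k(\bar z)\ge1/2$ and store $\{\mathcal D_k\le0\}$. Store $y_{k+1}$ if
$k+1$ is live. If no such $k$ exists, store the point $y_j$ of the lowest live
level $j$.
\item Otherwise set $\bar z=5\sum\mu^1_jz_j$, $\bar x=5\sum\mu^5_jx_j$ and
$t^\circ=(t^-+t^+)/2$. For the largest live $k$ with $t_k\le t^\circ$, store
$\{\mathcal D_k\le0\}$ and $y_k$.
\end{enumerate}
\item[]\textbf{Return} the convex combination $w$ described above.
\end{itemize}}}
\end{center}

In step 2 and in the next lemma, liveness and positions refer to the start of the
iteration.

\begin{lemma}\label{lem_gain}
In every iteration there are an index $\ell$ and a closed set $S\subset\rset$ such
that $\mu\{j:t_j\in S\}\ge m_\ell$ and every live level with
$\mathrm{dist}(t_j,S)<\omega_\ell$ gains $\omega_\ell$.
\end{lemma}
\begin{proof}
In step 2, inequality \eqref{dichotomy} shows that the stored point has
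$\mathcal P(\bar x)>1/2$. Every live level $j$ is therefore subject to a new
constraint with value at least $\frac12-|t_j-t_i|^{1/2}$ at $z_j$ or at $x_j$. The
claim holds with $\ell=0$ and $S=[t^-,t^+]$.

In step 3, the half-space applies to all levels with $t_j<t^\circ$, and the point
applies to all levels with $t_j>t^\circ$. By \eqref{dichotomy}, one of
$\mathcal D_k(\bar z)$ and $\mathcal P_k(\bar x)$ is at least $1/2$. We treat the
first case. The second is its mirror image, with $\mu^5,\mu^4$ in place of
$\mu^1,\mu^2$.

Put $v_j=\mathcal D_k(z_j)$. Then $\sum\mu^1_j(v_j-\frac14)\ge\frac1{20}$. Every
real $v$ satisfies $v-\frac14\le\sum_{\ell\ge0}2^{\ell-2}\mathbf 1[v\ge2^{\ell-2}]$,
while $\sum_{\ell\ge0}2^{\ell-2}m_\ell<\frac1{20}$. Hence there is an $\ell$ such
that, with $a=2^{\ell-2}$,
\[
\mu^1\{j:v_j\ge a\}\ge m_\ell .
\]
Since $v_j\le5\sqrt T$, this $\ell$ is in the allowed range. Note that
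$\omega_\ell=a^2/4$. Let $I$ be the set of levels in the support of $\mu^1$ with
$v_i\ge a$.

Suppose first that $t^\circ-t_i\ge\omega_\ell$ for all $i\in I$, and take
$S=\{t_i:i\in I\}$. A level at distance less than $\omega_\ell$ from $S$ has
$t_j<t^\circ$ and $v_j\ge a/2$. It gains $\omega_\ell$, as required.

Otherwise some $i\in I$ has $t^\circ-t_i<\omega_\ell$. Take $S=[t_i,t^-]$, which
carries all of $\mu^2$. A level at distance less than $\omega_0=1/64$ from $S$ has
$t_j<t^\circ$, because $t^\circ-t^->1/64$. It also has $|t_j-t_i|\le\omega_\ell$.
Thus $v_j\ge a/2\ge1/8$, and the claim holds with index $0$. \qed
\end{proof}

\begin{lemma}\label{lem_pot}
Every iteration that leaves a live level increases $\Psi$ by at least $2^{-21}$.
\end{lemma}
\begin{proof}
Let $\varrho_l$ be the densities of the minimizer $\mu$, and put
\[
\psi=\sum_l\tau_l\,\phi_l*\ln\varrho_l .
\]
The function minimized in \eqref{potential} is differentiable on the simplex, since
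the ratios of the densities $\phi_l(\cdot-t_j)$ are bounded. Its first-order
optimality condition reads
\begin{equation}\label{foc}
H_j+\psi(t_j)\ge\Psi\qquad\text{for all live }j .
\end{equation}
Each $\ln\varrho_l$ is $(1/\sigma_l)$-Lipschitz, and
$\sum_l\tau_l/\sigma_l<\frac14$. So $\psi$ is $\frac14$-Lipschitz.

Take $\ell$ and $S$ from Lemma~\ref{lem_gain}. Let $\chi$ be the indicator of the
$\sigma_\ell$-neighborhood of $S$, and put
\[
\zeta=\tau_\ell\,\phi_\ell*\chi,\qquad Z=\int\varrho_\ell\exp(-\chi).
\]
The function $\zeta$ takes values in $[0,\tau_\ell]$. It is $\frac14$-Lipschitz,
because $\int|\phi_\ell'|=1/\sigma_\ell$. Also
\[
-\ln Z\ge1-Z\ge(1-\exp(-1))^2m_\ell\ge\tfrac38m_\ell .
\]

Denote the quantities after the iteration by primes. Gibbs' inequality states that
$\int\varrho'\ln\varrho'\ge\int\varrho'\ln\tilde\varrho$ for probability densities
$\varrho'$ and $\tilde\varrho$. Apply it in \eqref{potential} with
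$\tilde\varrho=\varrho_l$ for $l\ne\ell$, and with
$\tilde\varrho=\varrho_\ell\exp(-\chi)/Z$ for $l=\ell$. This gives
\[
\Psi'\ge\min_j\{H_j'+\psi(t_j')-\zeta(t_j')\}+\tfrac38\tau_\ell m_\ell ,
\]
where $j$ ranges over the levels that remain live. Since
$|t_j'-t_j|\le H_j'-H_j$, inequality \eqref{foc} shows that the expression in
braces is at least
\[
\Psi+\tfrac12(H_j'-H_j)-\zeta(t_j).
\]
If $\mathrm{dist}(t_j,S)<\omega_\ell$, then
$\frac12(H_j'-H_j)\ge\frac12\omega_\ell\ge\tau_\ell\ge\zeta(t_j)$. Otherwise,
\[
\zeta(t_j)\le\tau_\ell\exp(1-\omega_\ell/\sigma_\ell)
=\tau_\ell\exp(1-8\cdot2^{\ell/2})\le\tfrac18\tau_\ell m_\ell .
\]
Therefore $\Psi'\ge\Psi+\frac14\tau_\ell m_\ell=\Psi+2^{-21}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th_chain}]
The entropy of $\varrho_\ell$ is at least that of $\phi_\ell$. It is at most that
of a Gaussian with variance $T^2+2\sigma_\ell^2$. Its absolute value is thus
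$\cO(\ln(2T))$. Since $\sum_\ell\tau_\ell=\cO(T^{5/8})$ and $0\le H_j\le2T$, we
have $|\Psi|=\cO(T)$ while a level is live. By Lemma~\ref{lem_pot}, the LC
Algorithm stops after $\cO(T)$ iterations. Each of them uses at most three
products. \qed
\end{proof}

\begin{corollary}\label{cor_quasi}
Let $U$ be known. In place of Assumption~\ref{ass}$(ii)$, let $f$ be a known
function that is bounded, lower semicontinuous and quasi-convex on $U$. For every
$\epsilon_f>0$, an $(\epsilon_f,\epsilon_c)$-optimal point can be found with
$\cO(1+T_G)$ products.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th_chain} to the sets
$U_j=\{u\in U:f(u)\le\min_Uf+j\epsilon_f\}$, with $Q$ so large that $U_Q=U$. On
$U_{j^*}$ we have $f\le f^*+\epsilon_f$. \qed
\end{proof}

We now return to an objective that is known only through first-order calls. The LC
Algorithm handles its linearization. The remaining error is at most $L_fD^2/2$, so
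a short ladder completes the task.

\begin{theorem}\label{th_main}
In the standard model, under Assumption~\ref{ass}, an
$(\epsilon_f,\epsilon_c)$-optimal point can be computed with $\cO(1+T_f)$
first-order calls and
\[
\cO\big(T_G+(\ln\ln(16+T_f))^2\big)
\]
products. Consequently, in sufficiently high dimension, the optimal worst-case
number of first-order calls and products together is $\Theta(1+T_f+T_G)$.
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor_quasi} to the linear function $\ip{\nabla f(u^0)}{\cdot}$,
with feasibility tolerance $\epsilon_c/8$. It returns $w\in U$ with
$\norm{r(w)}\le\frac12$ and $\ip{\nabla f(u^0)}{w-u^*}\le\epsilon_f$. Smoothness
and convexity give $F(w)\le1+T_f^2/2$. For $J=\lceil\log_4(2+T_f^2)\rceil$ we
obtain $\Phi_J(w)\le1$.

Run LIAL($J$), replace its last output $w_J$ by $w$, and apply
Lemma~\ref{lem_ladder}. Here $M=\cO((\ln\ln(16+T_f))^2)$, so $M\ln M=\cO(1+T_f)$.
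The upper bounds follow from Lemma~\ref{lem_cost}. The matching lower bound was
recalled in Section 2. \qed
\end{proof}

\section{A lower bound on the number of projections}
Theorem~\ref{th_main} has no analogue in the projection model. The following
instances have $T_f=0$ and $T_G=4$.

\begin{theorem}\label{th_lower}
Consider the constraint $u_1=1$ in $\rset^3$, with $u^0=0$, $\epsilon_f=1$ and
$\epsilon_c=\frac12$. For each $N\ge1$ there is a linear objective with the
following property. Every deterministic method that uses at most $N$ projections
fails on some convex compact set $U\ni0$ of diameter at most $2$, for which
\eqref{problem} has a multiplier with
\[
|x^*|\le R_N:=4\cdot8^{(2N+3)2^{N+2}} .
\]
\end{theorem}
Since $\log_2\log_2R_N=N+\cO(\ln(2N))$, a multiplier bound $K$ forces
$(1-o(1))\log_2\log_2K$ projections.

\begin{proof}
Put $\delta=8^{-2N-3}$, $\lambda=\delta^{2^{N+2}-2}$ and $f(u)=u_3/\lambda$. Write
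the points of $\rset^3$ as $(p,l)$ with $p\in\rset^2$, and define the discs
\[
\mathcal B(c,\kappa,l)=\{(p,l):\norm{p-(1,c)}\le\kappa\}.
\]
The set $U$ will be the convex hull of the origin and of discs that are added
while the method runs. We start with $\mathcal B(0,\frac14,1)$. Let
$\mathcal B(c,\kappa,l)$ denote the latest disc. We also keep a number $l^-\le l$,
initially $\lambda$, and the cylinder
\[
\mathcal C=\{(p,l''):\norm{p-(1,c)}\le\kappa/2,\ l^-\le l''\le l\}.
\]
We maintain the following invariant. For each past query $a$ with answer $u$, the
cylinder lies in the half-space $\{v:\ip{a-u}{v-u}\le0\}$. New discs are taken
inside $\mathcal C$, so all past answers remain correct. Throughout we have
$|c|\le\frac14$, $\kappa\ge8^{-N}/4$, and $\norm p\le2$ on all discs.

Let $a=(a',-\eta)$ be a query, with $a'\in\rset^2$, and put $\hat l=\sqrt{l\,l^-}$.

\emph{Case 1: $\eta\hat l\ge2\norm{a'}$.} Then $\ip av\le0$ for every $v=(p,l'')$
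with $\norm p\le2$ and $l''\ge\hat l$. We answer $0$ and replace $l^-$ by $\hat l$.
The invariant is preserved.

\emph{Case 2: $\eta\hat l<2\norm{a'}$.} Let $\mathcal L(p)=p_2-cp_1$, and choose a
sign such that $\pm\mathcal L(a')\le0$. Add the disc $\mathcal B(c',\kappa',l')$
with
\[
c'=c\pm\kappa/4,\qquad\kappa'=\kappa/8,\qquad l'=\delta\hat l .
\]
It lies in $\mathcal C$ provided that $l/l^-\ge\delta^{-2}$, which we check below.
On this disc, $\pm\mathcal L(p)\ge\kappa/9$. We answer with the projection $u$ of
$a$ onto the enlarged set, and write $a-u=(n',-\eta')$. We claim that
\begin{equation}\label{steep}
\eta'l'\le\kappa'\norm{n'}/2 .
\end{equation}
The new half-space contains the new disc. By \eqref{steep} it still contains the
disc of half the radius when that disc is lowered to any height in $[0,l']$. So
\eqref{steep} preserves the invariant.

Suppose that \eqref{steep} fails, so that $\eta'>0$. The older discs have heights
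at least $l'/\delta$. On them,
\[
\ip{a-u}{v}\le2\norm{n'}-\eta'l'/\delta<0,
\]
because $\delta\le\kappa'/4$. The point $u$ maximizes $\ip{a-u}{\cdot}$ over a set
that contains $0$, so it puts no weight on the older discs. Hence $u=\omega(p,l')$
with $\omega\in[0,1]$ and $(p,l')$ in the new disc. From $n'=a'-\omega p$ we get
$|\mathcal L(n')|\ge\omega\kappa/9$, and therefore
\[
\omega\le10\norm{n'}/\kappa,\qquad
\norm{a'}\le\norm{n'}+2\omega\le21\norm{n'}/\kappa .
\]
Since $\eta'=\eta+\omega l'$, it follows that
\[
\eta'l'\le2\delta\norm{a'}+\omega\delta\le52\,\delta\norm{n'}/\kappa
\le\kappa'\norm{n'}/2 .
\]
The last step uses $\delta\le\kappa\kappa'/104$. This contradiction proves
\eqref{steep}.

Write $l/l^-=\delta^{-q}$. Each query replaces $q$ by at least $q/2-1$. Initially
$q=2^{N+2}-2$, so $q\ge2$ throughout, as required above.

Let $w$ be the output. If $w$ is outside the current set, or if
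$|w_1-1|>\frac12$, we keep the current set and the method fails. Otherwise $w$ puts
weight at least $2/5$ on the discs, since $p_1\le5/4$ on all of them. Thus
$w_3\ge2l/5$. We add the disc $\mathcal B(c,\kappa/2,l^-)\subset\mathcal C$ and
obtain
\[
f(w)-f^*\ge(2l/5-l^-)/\lambda\ge\tfrac25\delta^{-2}-1>1 .
\]
Finally, the value function $t\mapsto\min\{f(u):u\in U,\ u_1=t\}$ is convex, and
on $[0,5/4]$ it takes values in $[0,1/\lambda]$. It therefore has a subgradient at
$t=1$ of absolute value at most $4/\lambda\le R_N$. This gives the multiplier. \qed
\end{proof}

\section{Comparison with other complexity results}
\noindent\textbf{AL methods.}
For $\epsilon_f=\epsilon_c=\epsilon$, Theorem~\ref{th_lial} has the same
optimality criterion and the same cost measure as \eqref{old}. It removes the
logarithm from the first term and the factor $\norm{x^*}$ from the second, at the
price of an additive $(\ln\ln K)^2$. In \cite{PatNec} the best bound is obtained
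from a single outer iteration with a penalty tuned to $\norm{x^*}$. Here the
multiplier updates of several outer iterations replace that tuning.

Later AL methods reach $\cO(1/\epsilon)$, in some cases up to a logarithm, for the
two-sided objective error \cite{Xu} or for KKT residuals \cite{BurLia,SujGha}.
These criteria differ from Definition~\ref{def}, and the analyses rely on an
optimal multiplier. Separate counts for gradients and products, again with a
dependence on the multiplier, are obtained in \cite{ZhaLan}.

\vspace{1ex}
\noindent\textbf{Lower bounds.}
Ouyang and Xu \cite{OuyXu} prove a lower bound containing the term
$D\norm G\norm{x^*}/\epsilon$ for the error $|f(u)-f^*|$. This is consistent with
our results. If $R\ge\max\{1,\norm{x^*}\}$, the choice $\epsilon_f=\epsilon$,
$\epsilon_c=\epsilon/R$ gives $|f(u)-f^*|\le\epsilon$, and our bound becomes
$\cO(1+D\sqrt{L_f/\epsilon}+D\norm GR/\epsilon)$. The factor $R$ is thus the cost
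of excluding nearly feasible points whose objective is \emph{below} $f^*$.

\vspace{1ex}
\noindent\textbf{Level-set methods.}
These are the closest earlier results. That the multiplier can be traded for a
logarithm goes back to \cite{LemNem} and \cite[Section 2.3.5]{Nes}. For linear
equations, Aravkin et al.\ \cite{AraBur} compute nearly feasible points with
objective at most $f^*$ by solving a logarithmic number of least-squares problems.
The bilevel method of Zhang et al.\ \cite{ZhaChe}, applied with lower-level
function $\norm{Gu+g}^2$, gives $T_f+T_G$ times a logarithm. For function
constraints, the secant method of Deng, Lan and Lin \cite{DenLan} has the factor
$\min\{(1+\norm{x^*}_1)\log(1+\norm{x^*}_1),\log(1/\epsilon)\}$. The methods in
\cite{ZhaChe,DenLan} also cover nonlinear constraints, which ours do not. To our
knowledge, Theorem~\ref{th_main} is the first bound for \eqref{problem} that
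matches the classical lower bounds uniformly over all instances, and
Theorem~\ref{th_chain} is the first with $\cO(T)$ products for any number of
levels.

\vspace{1ex}
\noindent\textbf{Origins of the techniques.}
Lemma~\ref{lem_inner} follows the sliding methods of \cite{LanOuy,ZhaJai}, and the
functions $F_j$ come from \cite{DoiNes}. Reading an inexact primal-dual step as a
separating half-space is the idea of Solodov and Svaiter \cite{SolSva}. The weights
$\pi_j$ are those of the weighted majority algorithm \cite{LitWar}, used here as in
binary search with erroneous answers \cite{RivMey}. The use of several scales in
\eqref{potential} is inspired by chaining in online learning \cite{GaiGer}. Doubly
logarithmic costs of searching for an unknown scale appear in step-size tuning
\cite{CarHin} and in the approximation of Pareto curves \cite{DasDia}.

\section{Concluding remarks}
For the criterion of Definition~\ref{def}, the first-order complexity of linearly
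constrained smooth convex optimization is $\Theta(1+T_f+T_G)$ and does not involve
the Lagrange multiplier. When projections are counted, the multiplier contributes
only an additive term, and an implementable AL method keeps this term to the square
of a double logarithm.

Some limitations remain. For projections, our upper bound has $(\ln\ln K)^2$ and
our lower bound has $\ln\ln K$. The latter is proved only for deterministic
methods. We do not know whether the term $(\ln\ln(16+T_f))^2$ is needed in the
separate count of products in Theorem~\ref{th_main}. The LC Algorithm establishes
an oracle bound only: its constant is large and its auxiliary computations grow
with the number of levels. Finally, both methods use the linearity of the
constraints in an essential way.

\end{document}
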